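# Greedy Pruning with Group Lasso Recovers the Rank from the Optimal Number of Samples, at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaraman, Devvrit, Mokhtari and Ramchandran studied a pruning pipeline for matrix sensing with ground truth $U_\star\in\mathbb R^{d\times r}$: train a model with $k\gg r$ columns under a smoothed group Lasso penalty, then delete the short columns. Their guarantee that exactly $r$ columns remain uses $\widetilde O(dk^2r^5)$ Gaussian measurements. Later landscape guarantees for the factored matrix LASSO use order $dk$ measurements and do not give column sparsity. We remove the dependence on $k$. For the same objective and pruning rule, at constant signal-to-noise ratio, every sufficiently accurate second-order stationary point prunes to exactly $r$ columns once $n\gtrsim d\min\{k,r\kappa^3\}$, where $\kappa$ is the condition number of $U_\star$. Every exact second-order stationary point is then a global minimizer. If the penalty is lowered geometrically during training, $n\gtrsim dr$ measurements suffice for all $k$ and $\kappa$. The pruned model is then minimax optimal in operator and Frobenius norm, without fine-tuning. We also prove deterministic versions under a restricted isometry property with an absolute constant, together with lower bounds.

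## 1 Introduction

A common way to obtain a small model is to train a wide one under a group sparsity penalty and discard the units of small norm. Rajaraman et al. [1] analyzed this procedure for symmetric matrix sensing, where a rank-$r$ matrix $U_\star U_\star^T$ is fitted by $UU^T$ with $U\in\mathbb R^{d\times k}$. Their main theorem states that pruning a bounded approximate second-order stationary point (SOSP) leaves exactly $r$ columns and Frobenius error at most $(\sigma_r^\star)^2/2$, where $\sigma_r^\star$ is the least singular value of $U_\star$. It assumes a restricted isometry property (RIP) of order $2k$ with constant $O(k^{-1/2}r^{-5/2})$, and $\widetilde\Omega(dk^2r^5)$ samples. This exceeds $d^2$ as soon as $k>\sqrt d$.

Subsequent landscape theory has concentrated on weight decay, that is, on the factored matrix LASSO. McRae [2] showed under RIP that the convex LASSO solution has rank at most $1.1r$, and observed that his argument needs an $r$-dependent RIP constant to reach rank $r$. McRae and Zhang [3] found the sharp RIP constant for recovery at every SOSP. They require RIP of order $k+r$ and show that a smaller order is insufficient in general. McRae [4] treated rank-one measurements with $\widetilde O(dk)$ samples. These landscape guarantees thus pay for the full width. Moreover, weight decay is invariant under rotations of the columns, so it cannot single out $r$ of them.

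Analyses of gradient descent from small initialization [5, 6] avoid the cost in $k$, but the resulting models need not be prunable [1]. Column penalties have also been studied as surrogates for rank and for Schatten quasi-norms [7, 8], with recent error bounds at critical points in [9]. To our knowledge, the following question has remained open.

> *Can group Lasso training and greedy pruning identify the rank, at any width, from as few samples as one would need if the rank were known?*

**Contributions.** We answer this question affirmatively. We consider the *one-shot* training of [1], and an *annealed* variant that uses the same objective with a decreasing penalty. The table lists sample sizes, up to constants, that give exactly $r$ columns and error at most $(\sigma_r^\star)^2/2$. The measurements are Gaussian, the noise variance is $\sigma^2$, and $\|U_\star\|_{\rm op}=1$, so that $\kappa=1/\sigma_r^\star$.

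| | Frobenius error | Operator norm error |
|---|---|---|
| Rajaraman et al. [1] | $(1+\sigma^2)\kappa^4dk^2r^5\log d$ | same |
| One-shot, Theorem 5 | $d\min\{k,r^{3/2}\kappa^3\}+\sigma^2\kappa^4dr$ | $d\min\{k,r\kappa^3\}+\sigma^2\kappa^4d$ |
| Annealed, Theorem 5 | $dr+\sigma^2\kappa^4dr$ | $dr+\sigma^2\kappa^4d$ |

The annealed bounds are minimax optimal (Theorem 7). For deterministic measurements, we replace the vanishing RIP constant of [1] by $1/10$, bound the RIP order independently of $k$, and drop the assumption that the SOSP is bounded (Theorem 4). The width-free RIP order for one-shot training cannot be improved in general (Theorem 2).

Our stationarity tolerances are smaller than those in [1], though still inverse polynomial. Some tightening is unavoidable: the Hessian tolerance must scale as $1/k$ (Proposition 3), and ours does.

The main new step is to show that an SOSP has small effective rank, without assuming any isometry at rank $k$. Borrowed ideas are credited in the proof sketches.

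## 2 Setup and Algorithmic Framework

Let $X_\star=U_\star U_\star^T$, where $U_\star$ has singular values $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$, and let $\kappa=\sigma_1^\star/\sigma_r^\star$. Each observation $y_i$, $i\le n$, equals $\langle A_i,X_\star\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. On symmetric matrices define $\mathcal A(Z)=n^{-1/2}(\langle A_i,Z\rangle)_{i\le n}$, and write
$$b=y/\sqrt n=\mathcal A(X_\star)+\xi,\qquad E=\mathcal A^*(\xi).$$
The operator $\mathcal A$ is *$(q,\delta)$-RIP* if $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for all symmetric $Z$ of rank at most $q$. *Gaussian measurements* have i.i.d. $\mathcal N(0,1)$ entries. The *population* setting is that of an exact isometry with $\xi=0$. We write $\lambda_i(\cdot)$ for eigenvalues in decreasing order and $d_\eta=d+\log(1/\eta)$ for $\eta\in(0,1)$. The letters $c,C,C_1$ denote positive absolute constants.

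**Regularization.** For $U=[u_1,\dots,u_k]$ with $k\ge r$, the objective of [1] is
$$f(U)=\|\mathcal A(UU^T)-b\|^2+\lambda\sum_{i=1}^k\frac{\|u_i\|^2}{\sqrt{\|u_i\|^2+\beta}}.$$
Our results are stated in terms of a shrinkage level and a critical width,
$$\tau=\frac{\lambda}{2\sqrt\beta},\qquad k_\star=\frac1\lambda\sum_{i=1}^r(\sigma_i^\star)^3.$$
The positive results assume
$$10\tau\le\beta\le(\sigma_r^\star)^2/8,\tag{1}$$
which implies $k_\star\ge r$. If both inequalities in (1) are tight up to constants, then $k_\star\lesssim r\kappa^3$.

Put $\rho(x)=\lambda x/(2\sqrt{x+\beta})$ and $w=\rho'$, so that $w(0)=\tau$. We will compare $F=f/2$ with the spectral objective
$$\Phi(X)=\tfrac12\|\mathcal A(X)-b\|^2+\operatorname{tr}\rho(X),\qquad X\succeq0.$$
Its gradient is $\nabla\Phi(X)=G(X)+w(X)$, where $G(X)=\mathcal A^*(\mathcal A(X)-b)$ and scalar functions act on eigenvalues.

**Definition 1.** A point $U$ is an $(\epsilon,\gamma)$-SOSP if $\|\nabla f(U)\|_F\le\epsilon$ and $\nabla^2f(U)\succeq-\gamma I$. For $\zeta\in[0,1]$, it is *$\zeta$-accurate* if this holds with
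$$\frac{\epsilon}{\tau^{3/2}}=\frac\gamma\tau=\frac1k\Big(\frac\zeta M\Big)^{40},\qquad M=\frac{\beta+\operatorname{tr}X_\star+\sigma}{\tau}.$$

The choice $\zeta=1$ suffices for all our recovery bounds, and any upper bound on $M$ may be used in its place. We have not optimized the exponent.

**Greedy pruning.** The pruning rule is that of [1].

> **Algorithm 1.** Inputs: the data and $k,\lambda,\beta,\zeta$.
>
> **Training phase.** Use one of the following.
> - *One-shot:* let $U$ be any $\zeta$-accurate point of $f$.
> - *Annealed:* let $T\ge0$ be the least integer with $2^T\tau\ge\|b\|$, and set $U=0$. For $t=T,\dots,0$, let $f_t$ be the objective with parameters $(2^{3t/2}\lambda,2^t\beta)$. Replace $U$ by any $\zeta$-accurate point of $f_t$ whose value is at most $f_t(U)$.
>
> **Pruning phase.** Delete all columns with $\|u_i\|\le2\sqrt\beta$ and return the result $U_{\rm prune}$.

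We write $X_{\rm prune}=U_{\rm prune}U_{\rm prune}^T$.

## 3 Wide models can have stationary points that pruning cannot repair

Two obstructions determine the form of our guarantees. Both are proved in Appendix A. The first explains the critical width.

**Theorem 2.** *Let $\|U_\star\|_{\rm op}=1$, $\beta\le1/8$, and*
$$r<k\le\min\Big\{d-r,\ \frac1{4\lambda}\sum_i(\sigma_i^\star)^4\Big\}.$$
*There is a noiseless instance, $(q,q/k)$-RIP for every $q$, in which $f$ has an exact SOSP $U$ with $U^TU_\star=0$ and all $k$ columns above the pruning threshold.*

Suppose that a constant fraction of the $\sigma_i^\star$ are comparable to $\sigma_1^\star$, which allows any $\kappa$, and that $d$ is large. Theorem 2 then covers widths up to $ck_\star$. Hence a one-shot guarantee for all widths under $(q,1/10)$-RIP requires $q\gtrsim k_\star$. Like the counterexamples in [3], ours uses a rank-one perturbation of the identity operator.

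The second obstruction concerns the Hessian tolerance.

**Proposition 3.** *In the population setting, let $r=1$, $\|U_\star\|=1$, $\tau<1$ and $k\ge1/(4\beta)$. Then $f$ has a $(0,8\tau/(\beta k))$-SOSP all of whose columns are pruned.*

With the parameters of [1], $8\tau/(\beta k)\asymp k^{-3/2}$, whereas the statements there allow $\gamma\asymp k^{-1/2}$. Those statements therefore need a smaller $\gamma$ when $k$ is large. Our proofs do not rely on them.

## 4 A constant isometry constant suffices: deterministic analysis

**Theorem 4.** *Let $k\ge r$ and $10\sqrt r\,\tau\le\beta\le(\sigma_r^\star)^2/8$. Define*
$$s=k_\star+\sigma^2/\tau^2\ \ \text{(one-shot)},\qquad s=r+\sigma^2/\tau^2\ \ \text{(annealed)}.$$
*Suppose that $\|E\|_{\rm op}\le\tau/10$, $\|\xi\|\le2\sigma$, and $\mathcal A$ is $(q,1/10)$-RIP with $q\ge\min\{k+r,C_1s\}$. Then every output of Algorithm 1 satisfies:*

1. *$U_{\rm prune}$ has exactly $r$ columns.*
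2. *$\|X_{\rm prune}-X_\star\|_F\le13\sqrt r\,\tau\le(\sigma_r^\star)^2/6$.*

This includes the population setting, with $\lambda$ and $\beta$ independent of $k$. The two noise conditions hold with probability at least $1-\eta$ when $n\ge Cd_\eta(1+\sigma^2/\tau^2)$.

**Proof sketch.** As discovered in [1], the penalty forces the columns of an SOSP to be nearly orthogonal. We prove a version that covers short columns too. It follows that $X=UU^T$ is nearly stationary for $\Phi$.

We next bound the effective rank of $X$. Let $\ell=\lambda_{\min}(U^TU)$. Stationarity under rescaling of $U$, combined with the Hessian condition, gives
$$\|\mathcal A(X)-b\|^2+\operatorname{tr}\rho(X)\lesssim(k_\star+\sigma^2/\tau^2)\,\rho(\max\{\ell,\tau\}).$$
If $\ell\ge\tau$, the left side is at least $k\rho(\ell)$, so $k\lesssim s$. Otherwise the residual is too small to balance the penalty in more than $O(s)$ directions. For annealed training, the objective value inherited from the previous stage gives the same conclusion with $r$ in place of $k_\star$. Maintaining sparsity by warm starts is the principle behind homotopy methods [10].

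Now RIP applies to $X-X_\star$. We finish with a comparison in the style of Ha, Liu and Barber [11], absorbing the concavity of the penalty into the curvature of the loss as Loh and Wainwright do [12]. The full proof is in Appendix B. $\blacksquare$

## 5 Finite sample analysis

For Gaussian measurements we can remove the factor $\sqrt r$ from the parameter condition, control the operator norm, and prove global optimality. This is our main result.

**Theorem 5.** *Assume Gaussian measurements and (1). With probability at least $1-\eta$, there is a matrix $\widehat X\succeq0$ of rank $r$ such that the following holds simultaneously for all $k\ge r$. If*
$$n\ge Cd_\eta\Big(\min\{k,k_\star\}+\frac{\sigma^2}{\tau^2}\Big)\ \ \text{(one-shot)},\qquad n\ge Cd_\eta\Big(r+\frac{\sigma^2}{\tau^2}\Big)\ \ \text{(annealed)},$$
*then every output of Algorithm 1 satisfies:*

1. *$U_{\rm prune}$ has exactly $r$ columns.*
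2. *$\|X_{\rm prune}-X_\star\|_{\rm op}\le2\tau$ and $\|X_{\rm prune}-X_\star\|_F\le3\sqrt r\,\tau$.*
3. *$\|X_{\rm prune}-\widehat X\|_F\le\zeta\tau$. If $\zeta=0$, the trained model $U$ is a global minimizer of $f$ with exactly $r$ nonzero columns, which are mutually orthogonal.*

The table in the introduction follows by taking $\beta=(\sigma_r^\star)^2/8$, with $\tau=\beta/(10\sqrt r)$ for the Frobenius norm and $\tau=\beta/10$ for the operator norm. Part 3 says that, up to the optimization tolerance, the learned matrix depends on neither the width nor the optimizer.

**Proof sketch.** Let $\widehat X$ minimize $\Phi$ among positive semidefinite matrices of rank at most $2r$. A counting argument related to that of [2] shows that the rank constraint is inactive. To lower the rank to $r$, we bound $(\mathcal A^*\mathcal A-I)(\widehat X-X_\star)-E$ in operator norm. A direct use of RIP would lose a factor $\sqrt r$. We instead use the virtual measurement operators that Stöger and Zhu [13] introduced for gradient descent iterates, and apply them to the minimizer. The comparison inequality behind Theorem 4 then shows that $UU^T\approx\widehat X$. The full proof is in Appendix C. $\blacksquare$

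### 5.1 Fine-tuning phase: the pruned model is already optimal

Theorems 4 and 5 supply the warm start used for fine-tuning in [1]. After annealed training, however, fine-tuning is not needed to attain the optimal rate.

**Corollary 6.** *Assume Gaussian measurements, $\sigma>0$, and $n\ge C'd_\eta(r+\sigma^2/(\sigma_r^\star)^4)$ for a large absolute constant $C'$. Set $\tau=\sigma\sqrt{2Cd_\eta/n}$ and $\beta=10\tau$, with $C$ as in Theorem 5. With probability at least $1-\eta$, for all $k\ge r$, annealed training and pruning return exactly $r$ columns, and*
$$\|X_{\rm prune}-X_\star\|_{\rm op}\lesssim\sigma\sqrt{d_\eta/n},\qquad\|X_{\rm prune}-X_\star\|_F\lesssim\sigma\sqrt{rd_\eta/n}.$$

Indeed, these choices satisfy (1) and the annealed sample condition of Theorem 5. The penalty and the pruning threshold here depend on neither $r$ nor $\sigma_r^\star$.

The matching lower bound is a standard application of Fano's inequality, included in Appendix D for completeness. The Frobenius rate is classical [14].

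**Theorem 7.** *Assume Gaussian measurements, $r\le d/2$, and $\sigma,\varepsilon,a_0>0$. Suppose an estimator has error at most $\varepsilon$ with probability at least $1/2$ for every $U_\star$ with $(\sigma_r^\star)^2\ge a_0$. Then $n\ge cd(r+\sigma^2/\varepsilon^2)$ if the error is measured in operator norm, and $n\ge cdr(1+\sigma^2/\varepsilon^2)$ if it is measured in Frobenius norm.*

For every $\varepsilon\le a_0/40$, annealed training attains these bounds with $\beta=10\tau$, taking $\tau=\varepsilon/2$ and $\tau=\varepsilon/(3\sqrt r)$ respectively.

## 6 Implementing Algorithm 1: smoothness and optimization oracles

Any descent method that finds approximate SOSPs implements the training phase. No projection is needed, because $F(U)\ge\rho(\|U\|_F^2)$ bounds the sublevel sets.

Rescale a stage so that its shrinkage level is $1$. Its initial objective value is polynomial in $M$, either because $U=0$ or by (11) below. Its sublevel set therefore lies in a ball of radius $\operatorname{poly}(M)$. Since $\|\mathcal A(Z)\|\le\sqrt{1.1}\|Z\|_*$, the Hessian is $\operatorname{poly}(M)$-Lipschitz on such a ball. The cubic-regularized Newton method [15] is monotone and thus completes a stage in $\operatorname{poly}(k,M,1/\zeta)$ iterations. Annealing uses $O(\log M)$ stages.

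## 7 Conclusion

With a decreasing group Lasso penalty, greedy pruning finds the exact rank and attains the minimax error from the optimal number of Gaussian measurements, however wide the model is. With a fixed penalty, the sufficient sample size stops growing at the critical width $k_\star$. Theorem 2 shows that $k_\star$ is necessary in general under RIP. We do not know whether one-shot training needs any dependence on $\kappa$ for Gaussian measurements.

# Supplementary material

Throughout, we write
$$X=UU^T,\quad K=U^TU,\quad x_i=\|u_i\|^2,\quad D=\operatorname{diag}(x_i),\quad\omega=\|K-D\|_F.$$
The elementary formulas (E1)–(E7) are collected in Appendix E.

## A Obstructions to pruning: proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** Choose $V\in\mathbb R^{d\times k}$ with orthonormal columns and $V^TU_\star=0$. Put
$$a=\|X_\star\|_F^2\le r,\qquad N=VV^T-X_\star,\qquad p=\frac a{k+a}\ge\frac a{2k}\ge2\lambda.$$
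Then $\|N\|_{\rm op}=1$ and $\|N\|_F^2=k+a$. Let the matrices $A_i/\sqrt n$ form an orthonormal basis of $N^\perp$, so that
$$\|\mathcal A(Z)\|^2=\|Z\|_F^2-\frac{\langle N,Z\rangle^2}{k+a}.$$
If $Z$ has rank at most $q$, then $\langle N,Z\rangle^2\le q\|Z\|_F^2$. This proves the RIP claim.

On $[1/2,1]$, (E3) gives $0<w<\lambda$ and $|w'|\le2\lambda$. Hence $(1-x)p=w(x)$ for some $x\in(1/2,1)$. Let $U=\sqrt x\,V$. Since $X-X_\star=N+(x-1)VV^T$,
$$G(X)=(x-1)\Big(VV^T-\frac k{k+a}N\Big)=-w(x)\Big(VV^T+\frac kaX_\star\Big).$$
Thus $\nabla F(U)=0$ by (E1).

Write a direction as $Z=VB+Z_\perp$ with $V^TZ_\perp=0$, and let $W=UZ^T+ZU^T$. Then
$$\|W\|_F^2=x\|B+B^T\|_F^2+2x\|Z_\perp\|_F^2,\qquad\langle N,W\rangle^2=x\big(\operatorname{tr}(B+B^T)\big)^2\le xk\|B+B^T\|_F^2.$$
Using (E2) and $4\sum_iB_{ii}^2\le\|B+B^T\|_F^2$, we obtain
$$\nabla^2F(U)[Z,Z]\ge x\big(p-|w'(x)|\big)\|B+B^T\|_F^2+2\Big(x-\frac{kw(x)}a\Big)\|Z_\perp\|_F^2.$$
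Both terms are nonnegative, since $p\ge2\lambda$ and $k\lambda/a\le1/4$. Every column has squared norm $x>4\beta$, so none is pruned. $\square$

**Proof of Proposition 3.** Let $v=U_\star$. Since $w(0)=\tau<1$, some $x\in(0,1)$ solves $x+w(x/k)=1$. Take $u_i=\sqrt{x/k}\,v$ for all $i$. Then $G(X)=-w(x/k)vv^T$, so the gradient vanishes.

The first three terms of (E2) have a nonnegative sum. The last is at least $-4\tau\|Z\|_F^2/(\beta k)$, because $|w'|\le\tau/\beta$. As $f=2F$, the Hessian claim follows. Finally, $\|u_i\|^2\le1/k\le4\beta$. $\square$

## B Deterministic analysis: proof of Theorem 4

Divide $U$ and $U_\star$ by $\sqrt\tau$, divide $b,\xi,\sigma,\beta$ by $\tau$, and divide $\lambda$ by $\tau^{3/2}$. This preserves $M$, $k_\star$ and $\zeta$-accuracy, so we may assume $\tau=1$.

The lemmas of this appendix assume that
$$\beta\ge10,\qquad\|E\|_{\rm op}\le0.1,\qquad\|\xi\|\le2\sigma,\qquad s\ge r+\sigma^2,$$
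that $\mathcal A$ is $(q,1/10)$-RIP with $q\ge2r$, and that $U$ is $\zeta$-accurate with $\zeta>0$. An exact SOSP is $\zeta$-accurate for every $\zeta>0$. We assume no upper bound on $\beta$ unless stated, so that the lemmas apply at every annealing stage. Set
$$\theta=(\zeta/M)^4\le10^{-4},\quad e=\mathcal A(X)-b,\quad G=G(X),\quad S=\nabla\Phi(X),\quad\ell=\lambda_{\min}(K).$$
The tolerances are $\epsilon=\gamma=\theta^{10}/k$, and they also hold for $F=f/2$.

### B.1 The columns are nearly orthogonal

**Lemma 8.** *We have $\omega\le\theta^3$, $\|SU\|_F\le\theta^2$ and $|\langle S,X\rangle|\le\theta$. For every unit vector $z$,*
$$z^TGz+1\ge-1.1\big(\ell+\min\{\ell,z^TXz\}\big)-\theta/2.\tag{2}$$

*Proof.* We first bound $U$. By (E6), $\|b\|\le2M$. By (E1) and (E4),
$$\|U\|_F\ge\langle\nabla F(U),U\rangle=2\langle e,\mathcal A(X)\rangle+2\sum_ix_iw(x_i)\ge-\tfrac12\|b\|^2+\rho(\|U\|_F^2).$$
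If $\|U\|_F^2\ge\beta$, the last term is at least $2\|U\|_F$. Otherwise $\|U\|_F^2\le M$. In both cases
$$\|U\|_F\le R:=2M^2\le2\theta^{-1/2}.$$
On $[0,R^2]$, (E3) gives $-w'\ge\mu:=1/(4R^3)$.

Fix $i\ne j$, and let $g_i$ denote the columns of $\nabla F(U)$. Let $h(t)$ be the value of $F$ after replacing $(u_i,u_j)$ by $(u_i\cos t+u_j\sin t,\ u_j\cos t-u_i\sin t)$. At $t=0$, the velocity and acceleration of this curve are supported on columns $i,j$ and have norm $\sqrt{x_i+x_j}$. Hence $|h'(0)|\le\alpha_{ij}$ and $h''(0)\ge-\alpha_{ij}$, where
$$\alpha_{ij}=\sqrt{(\|g_i\|^2+\|g_j\|^2)(x_i+x_j)}+\gamma(x_i+x_j).$$
The rotation leaves $X$ unchanged, so
$$h'(0)=2K_{ij}\big(w(x_i)-w(x_j)\big),$$
$$h''(0)=4K_{ij}^2\big(w'(x_i)+w'(x_j)\big)+2(x_j-x_i)\big(w(x_i)-w(x_j)\big).$$
We have $|x_i-x_j|\le|w(x_i)-w(x_j)|/\mu$. For $K_{ij}\neq0$ it follows that
$$8\mu K_{ij}^2\le\alpha_{ij}+\frac{\alpha_{ij}^2}{2\mu K_{ij}^2},$$
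which forces $K_{ij}^2\le\alpha_{ij}/(2\mu)$. By Cauchy–Schwarz, $\sum_{i\ne j}\alpha_{ij}\le2k(\epsilon R+\gamma R^2)$. Therefore $\omega^2\le8\theta^{10}R^5\le\theta^6$.

Since $w(X)U=Uw(K)$,
$$SU=\tfrac12\nabla F(U)+U\big(w(K)-w(D)\big).$$
By (E5), $\|SU\|_F\le\epsilon/2+R\omega/10\le\theta^2$. Consequently $|\langle S,X\rangle|\le R\theta^2\le\theta$.

Finally, choose a unit vector $v\in\mathbb R^k$ with $\|Uv\|^2=\ell$, and apply (E2) to $Z=zv^T$. Using RIP, $w\le1$ and $w'\le0$, we get
$$-\gamma\le2.2\big(\ell+\langle Uv,z\rangle^2\big)+2z^TGz+2.$$
As $\langle Uv,z\rangle^2\le\min\{\ell,z^TXz\}$, this proves (2). $\square$

### B.2 The effective rank is small

**Lemma 9.** *Suppose that one of the following holds:*

- *(a) $q\ge k+r$;*
- *(b) $q\ge C_1s$, $k_\star\le s$ and $(\sigma_r^\star)^2\ge\beta$;*
- *(c) $q\ge C_1s$ and $F(U)\le\operatorname{tr}\rho(X_\star)+250s$.*

*Then there is an integer $m\ge0$ such that*
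$$m+r\le q,\qquad\sum_{i>m}\lambda_i(X)\le\theta.\tag{3}$$

*Proof.* In case (a), take $m=k$. In the other cases we show that either (a) holds or
$$\|e\|^2\le Cs\qquad\text{and}\qquad\#\{i:\lambda_i(X)>1\}\le Cs,\tag{4}$$
with $C$ independent of $C_1$. We then deduce (3) from (4). Note that $0.95\le\rho(1)\le1$.

*Case (b).* Put $L=\max\{1,\ell\}$ and $a_i=(\sigma_i^\star)^2$. By (2), $-G\preceq4LI$. Use this bound on the eigenvectors of $X_\star$ with $a_i>L$, and use RIP on the remaining part of $X_\star$. This gives
$$-\langle G,X_\star\rangle\le4L\sum_{a_i>L}a_i+\|e\|\Big(1.1\sum_{a_i\le L}a_i^2\Big)^{1/2}\le\tfrac14\|e\|^2+4\sum_ia_i\min\{a_i,L\}.$$
On the other hand,
$$\theta\ge\langle S,X\rangle=\|e\|^2+\langle G,X_\star\rangle+\langle e,\xi\rangle+\operatorname{tr}\big(Xw(X)\big).$$
Since $|\langle e,\xi\rangle|\le\|e\|^2/4+4\sigma^2$ and $xw(x)\ge\rho(x)/2$, we get
$$\tfrac12\|e\|^2+\tfrac12\operatorname{tr}\rho(X)\le4\sum_ia_i\min\{a_i,L\}+4s.$$
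Because $a_i\ge\beta$, we have $\min\{a_i,L\}^2(L+\beta)\le2a_iL^2$. Equivalently,
$$\min\{a_i,L\}\le2\sqrt{2a_i}\,\rho(L)/\lambda.$$
Using $\sum_ia_i^{3/2}/\lambda=k_\star\le s$, we conclude that
$$\|e\|^2+\operatorname{tr}\rho(X)\le34s\,\rho(L).\tag{5}$$
If $\ell\ge1$, then $\operatorname{tr}\rho(X)\ge k\rho(L)$. Thus $k\le34s$, and (a) holds provided $C_1\ge35$. If $\ell<1$, then $L=1$ and (5) gives (4).

*Case (c).* Put
$$s_0=\lceil300s\rceil,\qquad H=X-X_\star,\qquad a=\max\{1,\|H\|_F/\sqrt{s_0}\},$$
and pad lists of eigenvalues with zeros. Subadditivity of $\rho$, Jensen's inequality and the Hoffman–Wielandt inequality give
$$\sum_{i\le s_0}\big[\rho(\lambda_i(X_\star))-\rho(\lambda_i(X))\big]\le\sum_{i\le s_0}\rho\big(|\lambda_i(X_\star)-\lambda_i(X)|\big)\le s_0\rho(a).$$
We have $\Phi(X)\le F(U)$ by (E5), and $250s\le s_0\rho(a)$. Therefore
$$\tfrac12\|e\|^2+\sum_{i>s_0}\rho(\lambda_i(X))\le2s_0\rho(a).\tag{6}$$
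It follows that $\lambda_{3s_0}(X)\le a$. On $[0,a]$ we have $\rho(x)\ge x\rho(a)/a$, so (6) also gives $\sum_{i>3s_0}\lambda_i(X)\le2s_0a$.

Thus $H$ is within nuclear distance $2s_0a$ of a matrix of rank at most $4s_0$, and its singular values beyond the first $4s_0$ sum to at most $2s_0a$. The first $4s_0$ sum to at most $2\sqrt{s_0}\|H\|_F\le2s_0a$. Hence $\|H\|_*\le4s_0a$.

If $a>1$, then (E7) at order $400s_0$ yields $\|\mathcal A(H)\|\ge\frac12\sqrt{s_0}\,a$. But by (6),
$$\|\mathcal A(H)\|\le\|e\|+\|\xi\|\le3\sqrt{s_0a}.$$
So $a\le36$ in all cases, and (6) implies (4).

*From (4) to (3).* Let $j=\lfloor4.4\|e\|^2\rfloor+1$, which is at most $q$ when $C_1$ is large. Suppose $G$ had $j$ eigenvalues below $-1/2$, and let $Q$ project onto the corresponding eigenvectors. Then
$$j/2\le|\langle e,\mathcal A(Q)\rangle|\le\|e\|\sqrt{1.1j},$$
contradicting the choice of $j$.

Also, $w\ge0.9$ on $[0,1]$. By (4), the quadratic form of $S=G+w(X)$ is therefore at least $0.4$ on the unit vectors of a subspace of codimension $m=O(s)$. So at most $m$ eigenvalues of $S^2$ are below $0.16$. Ky Fan's principle gives
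$$0.16\sum_{i>m}\lambda_i(X)\le\langle S^2,X\rangle=\|SU\|_F^2\le\theta^4.$$
This proves (3) for a sufficiently large absolute constant $C_1$. $\square$

### B.3 A comparison inequality

**Lemma 10.** *Assume (3). Let $Y\succeq0$ have rank at most $r$ and trace at most $2M$, and put $\Delta=X-Y$. Then*
$$\tfrac15\|\Delta\|_F^2+\langle\nabla\Phi(Y),\Delta\rangle\le12M\theta.\tag{7}$$

*Proof.* By (3), $\Delta$ is the sum of a matrix of rank at most $q$ and a matrix of nuclear norm at most $\theta$. By RIP and (E6),
$$\sqrt{0.9}\,\|\Delta\|_F-2\theta\le\|\mathcal A(\Delta)\|\le\sqrt{1.1}\,(\|\Delta\|_F+2\theta).\tag{8}$$
In particular,
$$\|\mathcal A(\Delta)\|^2\ge0.9\|\Delta\|_F^2-4\theta\|\Delta\|_F\ge0.85\|\Delta\|_F^2-\theta.$$
Together with (E5), this gives
$$\langle S-\nabla\Phi(Y),\Delta\rangle\ge0.75\|\Delta\|_F^2-\theta.\tag{9}$$

We now bound $\langle S,\Delta\rangle$ from above. Let $P$ project onto the eigenvectors of $X$ with eigenvalue at least $\theta$, and let $P^\perp=I-P$. Then $\|SP\|_F\le\|SU\|_F/\sqrt\theta\le\theta$. A unit vector $z$ in the range of $P^\perp$ satisfies $z^TXz\le\theta$ and $z^Tw(X)z\ge1-\theta/10$. By (2), it satisfies $z^TSz\ge-1.1\ell-2\theta$. Hence
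$$\langle S,\Delta\rangle\le\theta+2\theta\operatorname{tr}Y+(1.1\ell+2\theta)\operatorname{tr}(P^\perp Y).$$

We claim that
$$\ell\operatorname{tr}(P^\perp Y)\le\tfrac12\|\Delta\|_F^2+\theta\operatorname{tr}Y.$$
This is clear if $\ell<\theta$. If $\ell\ge\theta$, then $X$ has rank $k$, $P$ projects onto its range, and $X$ is a best rank-$k$ approximation of $X+\ell P^\perp$. Since $Y$ has rank at most $k$, we have $\|\Delta+\ell P^\perp\|_F^2\ge\|\ell P^\perp\|_F^2$. Expanding the square proves the claim.

Therefore $\langle S,\Delta\rangle\le0.55\|\Delta\|_F^2+11M\theta$. Combining this with (9) proves (7). $\square$

**Lemma 11.** *Assume (3). Then $H=X-X_\star$ satisfies*
$$\|H\|_F\le6\sqrt r,\qquad\|H\|_*\le11r,\qquad\|\mathcal A(H)\|\le7\sqrt r.\tag{10}$$

*Proof.* Let $Q$ project onto $\ker X_\star$, and put $H_1=QHQ\succeq0$. The matrix $H-H_1$ has rank at most $2r$ and Frobenius norm at most $\|H\|_F$. Hence
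$$\|H\|_*\le\operatorname{tr}H_1+\sqrt{2r}\|H\|_F.$$
Since $\|w(X_\star)-Q\|_F\le\sqrt r$, we also have $\langle w(X_\star),H\rangle\ge\operatorname{tr}H_1-\sqrt r\|H\|_F$. Apply (7) with $Y=X_\star$, for which $\nabla\Phi(Y)=w(X_\star)-E$. This gives
$$\tfrac15\|H\|_F^2+0.9\operatorname{tr}H_1\le1.15\sqrt r\|H\|_F+0.012.$$
Thus $\|H\|_F\le6\sqrt r$ and $\operatorname{tr}H_1\le2r$, which imply the nuclear norm bound. The last claim follows from (8). $\square$

### B.4 Pruning

**Lemma 12.** *Suppose $(\sigma_r^\star)^2\ge8\beta$ and $\|X-X_\star\|_{\rm op}\le3\beta$. Then exactly $r$ columns survive pruning. For every $Y$ of rank at most $r$,*
$$\|X_{\rm prune}-Y\|_F\le2\|X-Y\|_F+2\theta.$$

*Proof.* Order the columns by decreasing norm. Weyl's inequality gives $|x_i-\lambda_i(X_\star)|\le3\beta+\omega<4\beta$. So $x_i>4\beta$ exactly when $i\le r$.

Let $V$ consist of the deleted columns. By the Hoffman–Wielandt and Eckart–Young inequalities,
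$$\|X-X_{\rm prune}\|_F=\|V^TV\|_F\le\Big(\sum_{i>r}x_i^2\Big)^{1/2}+\omega\le\Big(\sum_{i>r}\lambda_i(X)^2\Big)^{1/2}+2\omega\le\|X-Y\|_F+2\theta.$$
The triangle inequality completes the proof. $\square$

### B.5 Putting it together

We first show that the trained model satisfies (3). For one-shot training, case (a) or (b) of Lemma 9 applies.

For annealed training, return to the original units. Let $\tau_t=2^t\tau$, $\rho_t$ and $F_t$ belong to stage $t$. Since $\tau_t\ge\tau$ and the ratio $\beta/\tau$ is the same at all stages, the standing assumptions hold at each stage after rescaling. We claim that stage $t$ starts, and hence ends, at a point with
$$F_t(U)\le\operatorname{tr}\rho_t(X_\star)+250s\tau_t^2.\tag{11}$$
For $t=T$ this holds because $F_T(0)=\|b\|^2/2\le\tau_T^2$.

Suppose it holds at a stage $t\ge1$. By case (a) or (c) of Lemma 9, the output $U$ of that stage satisfies (3), and hence (10), in units of $\tau_t$. The gradient of $\operatorname{tr}\rho_{t-1}$ has operator norm at most $\tau_{t-1}=\tau_t/2$. Using (E5),
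$$F_{t-1}(U)-\operatorname{tr}\rho_{t-1}(X_\star)\le\|\mathcal A(H)\|^2+\|\xi\|^2+\tau_{t-1}\|H\|_*+\frac{\omega^2}{20}\le55r\tau_t^2+4\sigma^2.$$
The right side is at most $250s\tau_{t-1}^2$, which proves the claim. Applying Lemma 9 at stage $0$ gives (3) for the final model.

So far we have used (1), but not the stronger condition $\beta\ge10\sqrt r\,\tau$. Under that condition, Lemma 11 gives $\|X-X_\star\|_F\le6\sqrt r\,\tau\le3\beta$. Lemma 12 with $Y=X_\star$ now proves Theorem 4. $\square$

## C Finite sample guarantees: proof of Theorem 5

Again take $\tau=1$. Both sample conditions imply $n\ge Cd_\eta(r+\sigma^2)$, so we may assume this inequality.

We use the following result [14, Theorem 2.3]. For fixed $\delta\in(0,1)$, Gaussian measurements are $(q,\delta)$-RIP with probability at least $1-C_\delta e^{-c_\delta n}$ whenever $n\ge C_\delta qd$.

Fix a $1/4$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le9^d$. Every symmetric $Z$ satisfies $\|Z\|_{\rm op}\le2\max_{v\in\mathcal V}|v^TZv|$. Conditionally on a $(1,1/10)$-RIP operator $\mathcal A$, the variable $v^TEv=\langle\xi,\mathcal A(vv^T)\rangle$ is centered Gaussian with variance at most $1.1\sigma^2/n$. A union bound gives $\|E\|_{\rm op}\lesssim\sigma\sqrt{d_\eta/n}$, and a $\chi^2$ tail bound controls $\|\xi\|$.

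Thus, with probability at least $1-\eta/2$,
$$\mathcal A\text{ is }(q,0.01)\text{-RIP for }q=\lfloor cn/d_\eta\rfloor\ge4r+1,\qquad\|E\|_{\rm op}\le0.05,\qquad\|\xi\|\le2\sigma.\tag{12}$$

### C.1 A low-rank stationary point of the spectral objective

**Lemma 13.** *Let $\mathcal A$ be any $(4r,0.01)$-RIP operator, and suppose $\|E\|_{\rm op}\le0.1$. Let $\widehat X$ minimize $\Phi$ over positive semidefinite matrices of rank at most $2r$. Put*
$$\widehat H=\widehat X-X_\star,\qquad\widehat S=\nabla\Phi(\widehat X),\qquad N=(\mathcal A^*\mathcal A-I)\widehat H-E,\qquad\nu=\|N\|_{\rm op}.$$
*Then $\|\widehat H\|_F\le3\sqrt r$, $\widehat S\widehat X=0$, $\widehat S\succeq0$, and $\|\widehat H\|_{\rm op}\le1+2\nu$. If $\nu<1$, then $\operatorname{rank}\widehat X\le r$.*

*Proof.* A minimizer exists because $\Phi$ is coercive. Since $\rho$ is nonnegative and $1$-Lipschitz,
$$\operatorname{tr}\rho(X_\star)-\operatorname{tr}\rho(\widehat X)\le\sum_{i\le r}|\lambda_i(X_\star)-\lambda_i(\widehat X)|\le\sqrt r\|\widehat H\|_F.$$
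So $\Phi(\widehat X)\le\Phi(X_\star)$ implies $0.495\|\widehat H\|_F^2\le(0.1\sqrt{3r}+\sqrt r)\|\widehat H\|_F$. This proves the first claim. Differentiating along $(I+tB)\widehat X(I+tB)^T$ for arbitrary $B$ gives $\widehat S\widehat X=0$.

Note that
$$\widehat S=\widehat X+w(\widehat X)-X_\star+N,\qquad\widehat X+w(\widehat X)\succeq I.$$
Every unit vector $z\in\operatorname{range}\widehat X\cap\ker X_\star$ therefore satisfies $z^TNz\le-1$. If $\nu<1$, there is no such vector, and $\operatorname{rank}\widehat X\le r$.

For arbitrary $\nu$, suppose that $\operatorname{rank}\widehat X=2r$. The intersection then contains an $r$-dimensional subspace, with projector $Q$. By (E6),
$$r\le|\langle N,Q\rangle|\le0.01\cdot3\sqrt r\cdot\sqrt r+0.1r,$$
a contradiction. Thus $\widehat X+tzz^T$ is feasible for all $z$ and all $t\ge0$, which gives $\widehat S\succeq0$.

Finally, $\widehat H=\widehat S-w(\widehat X)-N\succeq-(1+\nu)I$. The matrix $\widehat S-w(\widehat X)$ preserves the range and the kernel of $\widehat X$. It is negative semidefinite on the range. On the kernel its quadratic form equals that of $N-X_\star\preceq\nu I$. Hence $\widehat H\preceq2\nu I$. $\square$

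### C.2 Operator norm control

**Lemma 14.** *With probability at least $1-\eta$, (12) holds and $\nu\le0.05$.*

*Proof.* Fix $v\in\mathcal V$. Put $J=vv^T$, $\Pi Z=Z-\langle J,Z\rangle J$, and $g=\mathcal A(J)$. Then $g\sim\mathcal N(0,I/n)$ is independent of $(\mathcal A\Pi,\xi)$. Following [13], define a virtual instance with the same ground truth by
$$\widetilde{\mathcal A}(Z)=\big(\mathcal A(\Pi Z),\langle J,Z\rangle\big),\qquad\widetilde\xi=(\xi,0).$$
Let $\widetilde X$ minimize its spectral objective over positive semidefinite matrices of rank at most $2r$, chosen as a measurable function of $(\mathcal A\Pi,\xi)$. Define
$$\widetilde H=\widetilde X-X_\star,\qquad h=\langle J,\widetilde H\rangle,\qquad z=\mathcal A(\Pi\widetilde H)-\xi,\qquad\chi=\langle g,z\rangle.$$
The vector $z$ is independent of $g$. So, with probability at least $1-\eta/2$, we have $|\chi|\lesssim\sqrt{d_\eta/n}\,\|z\|$ for all $v\in\mathcal V$. We work on the intersection of this event with (12).

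The map $\Pi$ raises rank by at most one, and $\|Z\|_F^2=\|\Pi Z\|_F^2+\langle J,Z\rangle^2$. Thus $\widetilde{\mathcal A}$ is $(4r,0.01)$-RIP. Also, $\widetilde{\mathcal A}^*\widetilde\xi=\Pi E$ has operator norm at most $0.1$. Lemma 13 therefore applies to both instances. In particular $\|z\|\le4\sqrt r+2\sigma$, and the sample condition gives $|\chi|\le0.01$.

Let $\widetilde G$ and $\widetilde S$ be the virtual counterparts of $G$ and $\widehat S$. Since $\mathcal A(\widetilde H)-\xi=z+hg$,
$$G(\widetilde X)-\widetilde G(\widetilde X)=\mathcal A^*(z+hg)-\big(\Pi\mathcal A^*(z)+hJ\big)=\chi J+h(\mathcal A^*\mathcal A-I)J.$$
Put $\Gamma=\widehat X-\widetilde X$ and $\psi=|\chi|+0.01|h|$. By Lemma 13,
$$\langle\widehat S-\widetilde S,\Gamma\rangle=-\langle\widehat S,\widetilde X\rangle-\langle\widetilde S,\widehat X\rangle\le0.$$
On the other hand,
$$\widehat S-\widetilde S=\mathcal A^*\mathcal A\Gamma+w(\widehat X)-w(\widetilde X)+G(\widetilde X)-\widetilde G(\widetilde X).$$
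Using (E5) and (E6), we obtain $0.89\|\Gamma\|_F^2\le\psi\|\Gamma\|_F$. Hence $\|\Gamma\|_F\le1.2\psi$.

It follows that $|h|\le\|\widehat H\|_{\rm op}+\|\Gamma\|_F\le1+2\nu+1.2\psi$. Substituting into the definition of $\psi$ gives
$$0.988\,\psi\le0.02(1+\nu).$$
Finally, $\widehat H=\widetilde H+\Gamma$ implies
$$v^TNv=\chi+h(\|g\|^2-1)+\langle J,(\mathcal A^*\mathcal A-I)\Gamma\rangle.$$
Therefore $|v^TNv|\le1.012\,\psi\le0.021(1+\nu)$. Maximizing over the net gives $\nu\le0.042(1+\nu)$, so $\nu\le0.05$. $\square$

### C.3 Proof of Theorem 5

Work on the event of Lemma 14, which does not depend on $k$. By Lemma 13, $\operatorname{rank}\widehat X\le r$ and $\|\widehat X-X_\star\|_{\rm op}\le1.1$. By (1), $\lambda_r(X_\star)\ge80$. Hence $\widehat X$ has rank exactly $r$, and $\operatorname{tr}\widehat X\le\operatorname{tr}X_\star+1.1r\le2M$.

The sample condition ensures $q\ge\min\{k+r,C_1s\}$, with $s$ as in Theorem 4. By Appendix B.5, the trained model satisfies (3). Apply Lemma 10 with $Y=\widehat X$. Since $\langle\widehat S,X-\widehat X\rangle=\langle\widehat S,X\rangle\ge0$, we get
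$$\|X-\widehat X\|_F\le\sqrt{60M\theta}\le\zeta/4.$$
In particular, $\|X-X_\star\|_{\rm op}\le3\beta$. By Lemma 12, exactly $r$ columns survive, and
$$\|X_{\rm prune}-\widehat X\|_F\le\zeta/2+2\theta\le0.6\,\zeta.$$
Thus $\|X_{\rm prune}-X_\star\|_{\rm op}\le2$. This difference has rank at most $2r$, so its Frobenius norm is at most $3\sqrt r$.

If $U$ is an exact SOSP, letting $\zeta\downarrow0$ gives $X=\widehat X$ and $\omega=0$. So $U$ has exactly $r$ nonzero columns, they are orthogonal, and $F(U)=\Phi(\widehat X)$.

It remains to prove global optimality. The coercive function $F$ has a global minimizer $U'$, which is an exact SOSP. Comparison with a factor of $X_\star$ having orthogonal columns gives $F(U')\le\operatorname{tr}\rho(X_\star)+2\sigma^2$. Case (a) or (c) of Lemma 9 therefore applies to $U'$. The argument above yields $F(U')=\Phi(\widehat X)=F(U)$. $\square$

## D Optimality: proof of Theorem 7

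Let $\|\cdot\|$ be the norm in question. Set $m=r$ for the operator norm and $m=1$ for the Frobenius norm, and let $p=r(d-r)$. For $t\ge a_0$ and $B\in\mathbb R^{(d-r)\times r}$, define
$$X_B=t\begin{pmatrix}I_r\\B\end{pmatrix}\begin{pmatrix}I_r\\B\end{pmatrix}^T.$$
Then $\lambda_r(X_B)\ge a_0$ and $\|X_B-X_{B'}\|\ge t\|B-B'\|$.

Fix $a\in(0,1]$. By volume comparison, the ball $\|B\|\le a$ contains at least $(at/2\varepsilon)^p$ points with pairwise distances greater than $2\varepsilon/t$. Let $B$ be uniform on these points. The estimator identifies $B$ with probability at least $1/2$.

On this ball, $\|X_B-X_0\|_F^2\le3mt^2a^2$. So $y_i-\langle A_i,X_0\rangle$ has variance at most $\sigma^2+3mt^2a^2$. Gaussians maximize entropy at a given variance, and the $A_i$ are independent of $B$. Fano's inequality therefore gives
$$\frac p2\log\frac{at}{2\varepsilon}\le\log2+\frac n2\log\Big(1+\frac{3mt^2a^2}{\sigma^2}\Big).$$
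Taking $a=1$ and $t\to\infty$ yields $n\ge p/2$. Taking $t\ge\max\{a_0,32\varepsilon\}$ and $a=32\varepsilon/t$ yields $n\ge cp\sigma^2/(m\varepsilon^2)$. Since $p\ge rd/2$, the theorem follows. $\square$

## E Gradient and Hessian computations, and elementary bounds

For $Z=[z_1,\dots,z_k]$, expanding $F(U+tZ)$ gives
$$\nabla F(U)=2G(X)U+2Uw(D),\tag{E1}$$
$$\nabla^2F(U)[Z,Z]=\|\mathcal A(UZ^T+ZU^T)\|^2+2\langle G(X),ZZ^T\rangle+2\sum_iw(x_i)\|z_i\|^2+4\sum_iw'(x_i)\langle u_i,z_i\rangle^2.\tag{E2}$$

**The penalty.** For $x\ge0$, direct differentiation gives
$$w(x)=\frac\lambda4\,\frac{x+2\beta}{(x+\beta)^{3/2}}\in(0,\tau],\qquad-w'(x)=\frac\lambda8\,\frac{x+4\beta}{(x+\beta)^{5/2}}\in(0,\tau/\beta].\tag{E3}$$
Thus $\rho$ is increasing and concave with $\rho(0)=0$, and
$$\rho(x+x')\le\rho(x)+\rho(x'),\qquad2xw(x)\ge\rho(x).\tag{E4}$$

If $\beta\ge10\tau$, then for all $Y,Y'\succeq0$ and all $U$,
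$$\|w(Y)-w(Y')\|_F\le\tfrac1{10}\|Y-Y'\|_F,\qquad0\le F(U)-\Phi(UU^T)\le\omega^2/20.\tag{E5}$$
For the first inequality, take orthonormal eigenvectors $p_i$ of $Y$ and $p_j'$ of $Y'$, and apply (E3) in the identity
$$\|w(Y)-w(Y')\|_F^2=\sum_{i,j}\big(w(\lambda_i(Y))-w(\lambda_j(Y'))\big)^2\langle p_i,p_j'\rangle^2.$$
For the second, note that $F(U)-\Phi(UU^T)=\operatorname{tr}\rho(D)-\operatorname{tr}\rho(K)$. This is nonnegative by Jensen's inequality. It is at most $\omega^2/20$ because $\operatorname{tr}\rho$ has a $\frac1{10}$-Lipschitz gradient and $\langle w(D),K-D\rangle=0$.

**Consequences of RIP.** Under $(q,\delta)$-RIP, symmetric matrices satisfy
$$\|\mathcal A(Z)\|\le\sqrt{1+\delta}\,\|Z\|_*,\qquad|\langle(\mathcal A^*\mathcal A-I)Z,Z'\rangle|\le\delta\|Z\|_F\|Z'\|_F.\tag{E6}$$
The first bound holds for every $Z$, by the spectral decomposition. The second holds when $\operatorname{rank}Z+\operatorname{rank}Z'\le q$, by polarization.

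If $\delta\le1/10$, then every symmetric $Z$ satisfies
$$\|\mathcal A(Z)\|\ge\sqrt{0.9}\,\|Z\|_F-2\|Z\|_*/\sqrt q.\tag{E7}$$
To see this, split $Z=Z_0+Z_1+\cdots$ into blocks of $q$ eigenvalues in order of decreasing modulus. Then $\sum_{j\ge1}\|Z_j\|_F\le\|Z\|_*/\sqrt q$. Apply RIP to each block and use $\sqrt{0.9}+\sqrt{1.1}\le2$.
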